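# The Exact Worst-Case Price of Symmetric Isotropic Corruption in Multi-Factor Regression with Low-Leverage Clean Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A careless respondent corrupts all factors of a personality test at once. We determine how much accuracy is lost by not knowing which respondents these are. We assume Gaussian clean noise of known variance and independent, symmetric, isotropic corrupted errors. We also assume that the clean samples have inverse-polylogarithmic leverage, and that crude bounds on the signal are known. The ratio, magnitudes and features of the corrupted samples are unrestricted. For $M\ge3$ factors, we give an algorithm whose mean squared error, in every direction, is at most $\kappa_M+\eta$ times that of least squares on the true uncorrupted set, for any fixed $\eta>0$. The constant is explicit, with $\kappa_3\approx1.42$ and $\kappa_5\approx1.08$, and no estimator achieves a smaller one. Up to a logarithmic factor, the operation count is of the order of one least squares fit. A finite constant remains attainable for anisotropic corruption that is spread over more than two dimensions. With one or two factors, no finite constant is possible.

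## 1 INTRODUCTION

Personality prediction regresses several questionnaire scores on one set of user features. Some users answer carelessly, and then all their scores are unreliable. The RMFP model [1] formalizes this as the *correlated corruption property*: the factors share one corrupted set. Its synthetic experiments suggest that pooling the factors can beat a single-factor method that is told the corruption ratio. Its theorem, which bounds the error by a multiple of the noise level, does not measure this gain.

The natural target is the *oracle* that knows the uncorrupted set and runs least squares on it. We ask whether a fixed number of factors, such as five, lets an estimator compete with this oracle. There are three obstacles. 1) **Unrestricted corruption ratio.** With one factor and a clean fraction $\alpha$, the optimal squared error exceeds the oracle's by a factor of order $1/\alpha$, even for symmetric corruption [3]. 2) **Unrestricted corrupted features.** Corrupted samples may have extreme features and may dominate some directions of the feature space. 3) **Non-convexity in high dimension.** The loss that discounts these samples is non-convex. We must find the right stationary point and control its error in every direction.

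We overcome these obstacles for symmetric corruption with an algorithm called **Graduated Multi-Factor Regression (GMFR)**. The guarantees assume independent samples, Gaussian clean noise, a known bound on the coefficient norm, and clean leverage at most $c/\log^4(nR)$. Here $n$ is the sample size and $R$ is a known bound on the signal-to-noise ratio. Our contributions are the following.

- **Matching the oracle at any corruption ratio.** For $M\ge3$, symmetric isotropic corruption and known noise variance, GMFR is within a factor $\kappa_M+\eta$ of the oracle in every direction, where
$$\frac1{\kappa_M}=\mathbb E\Big[\Big(2-\frac ZM\Big)\mathbf 1\{Z\le 2M-4\}\Big],\qquad Z\sim\chi^2_M. \tag{1}$$
For five factors and small $\eta$, the loss is below 8%.
- **Proving that the constant is optimal.** In the worst case over the corruption, no estimator improves on $\kappa_M$, whatever its running time.
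- **Locating the threshold.** For symmetric corruption, a finite constant is attainable exactly when its spread (Definition 1) exceeds two. This upper bound does not need the noise variance.
- **Keeping the cost low.** For fixed $M$, spread and $\eta$, GMFR uses $O(np(p+\log(nR)))$ arithmetic operations on $p$ features.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes GMFR, Section 5 states its guarantee, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the supplement after the references.

## 2 RELATED WORK

Three lines of work bear on our results.

**Robust regression:** Hard thresholding [1][2] handles adversarial responses under subset convexity and smoothness conditions, which limit the corruption ratio. For a single response with symmetric errors, d'Orsi, Novikov and Steurer [3] obtain the optimal rate $p/(\alpha^2n)$ on well-spread designs, whereas the oracle rate is $p/(\alpha n)$. Compton and Schramm [4] treat symmetric unimodal errors and well-conditioned sub-Gaussian designs. Given $m\gg p^{3/4}n^{1/4}$ accurate samples, they achieve the nearly optimal error $\tilde O((np^3/m^4)^{1/6})$. Computational barriers for a single response appear in [4][5][6]. These rates deteriorate as corrupted samples are added, while our error bound does not.

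**Unknown noise levels:** It is known from mean estimation, our case $p=1$, that several coordinates sharing one noise level can help. For spherical Gaussians with unknown variances, Chierichetti et al. [7] nearly match the known-variance rate with $\Omega(\log n)$ coordinates. Compton and Valiant [8] do so with two coordinates, up to logarithmic factors and without a leverage condition. Theirs is the closest finite-sample result. We treat high-dimensional regression and non-Gaussian corruption, and we obtain the exact constant. The factor $M/(M-2)$ that arises in Theorem 1(b) goes back to the replicated-means problem of Neyman and Scott [9]. Efficient high-dimensional estimation under heterogeneous noise is listed as an open direction in [10].

**Minimax variance:** The variational problem behind (1) is Huber's [11]. Collins and Wiens [12] studied its multivariate location version, including substochastic least informative laws. We claim no novelty for the extremal density or its score, which is the function underlying positive-part James–Stein shrinkage (see [13]). That theory concerns asymptotic variance for a fixed contamination law. Our contribution is to attain the constant efficiently, in finite samples and high dimension, uniformly over the ratio, laws and features of the corrupted samples.

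The algorithm borrows graduated non-convexity [14] and the use of fresh batches [3]. Its matrix update resembles the iterations for Tyler's estimator [15] and for Lewis weights [16].

## 3 PROBLEM SETTING

We observe deterministic features $x_i\in\mathbb R^p$ and responses
$$y_i=B_*^Tx_i+e_i\in\mathbb R^M,\qquad i=1,\dots,n. \tag{2}$$
Each column of $B_*\in\mathbb R^{p\times M}$ holds the coefficients of one factor. The error $e_i$ combines corruption and dense noise. Samples with $x_i=0$ are ignored.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle W,W'\rangle=\operatorname{tr}(W^TW')$, and $\|W\|_A^2=\langle W,AW\rangle$. For symmetric $A$ and $J$, the operator $A\otimes J$ maps $W$ to $AWJ$. We identify $A$ with $A\otimes I$.

DEFINITION 1. ***Symmetric Correlated Corruption with Spread $D$.*** *Let $1\le D\le M$. The errors are independent. On an unknown set $S_*$, they satisfy $e_i\sim\mathcal N(0,\sigma^2I_M)$ with $\sigma>0$. For $i\notin S_*$, the vectors $e_i$ and $-e_i$ have the same law, and*
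$$\mathbb E\big[e_ie_i^T\,\big|\,|e_i|\big]\preceq \frac{|e_i|^2}{D}I_M .$$
*The corruption is isotropic if $D=M$.*

An adversary who knows the features and $B_*$ may choose $S_*$ and a different law for each corrupted sample. No moments are required. Isotropy holds whenever a user's $M$ errors are i.i.d. and symmetric. It also holds when the adversary chooses $|e_i|$ and the direction is uniform. A smaller $D$ allows the corrupted values to be correlated across factors.

The oracle's information matrix and largest leverage are
$$G=\sigma^{-2}\sum_{i\in S_*}x_ix_i^T,\qquad h=\max_{i\in S_*}\sigma^{-2}\,x_i^TG^{-1}x_i .$$
We assume that $G$ is invertible. The oracle estimates $\langle W,B_*\rangle$ with mean squared error $\|W\|^2_{G^{-1}}$. Our goal is one estimator that matches this for all $W$, up to the smallest possible factor.

The algorithm is given numbers $\Lambda>0$ and $R\ge3$ such that
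$$|B_*|\le\Lambda,\qquad \Lambda^2G\preceq RI. \tag{3}$$
We put $N=nR$ and $\ell=\log N$. Only $\ell$ enters the guarantees, so these bounds may be loose by polynomial factors.

## 4 GMFR MODEL

Section 4.1 defines a joint score for the factors, Section 4.2 chooses its scale, and Section 4.3 gives the algorithm.

### 4.1 Corruption Weighting

Fix $\zeta\in(0,1/2]$. We smooth $\max(1,t)$ by setting
$$\Theta(t)=\begin{cases}1+(t-1+\zeta)^2/(4\zeta),&|t-1|\le\zeta,\\ \max(1,t),&\text{otherwise.}\end{cases}$$

DEFINITION 2. ***Joint Score.*** *For a residual $r\in\mathbb R^M$ and a scale $s>0$, let*
$$\tau(r,s)^2=s^2\,\Theta(|r|^2/s^2),\qquad \psi_s(r)=r/\tau(r,s)^2 .$$

On a batch $\mathcal I$ with scales $s_i$, we seek a root of
$$\Psi(B)=\sum_{i\in\mathcal I}x_i\,\psi_{s_i}(y_i-B^Tx_i)^T-\lambda B. \tag{4}$$

For large residuals, $\psi_s(r)=r/|r|^2$. Its squared length is $|r|^{-2}$ and its divergence is $(M-2)|r|^{-2}$. So when $M\ge3$, an isotropically corrupted sample adds curvature in proportion to the variance it adds, whatever its magnitude.

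### 4.2 Scale Consolidation

A scale that is too small creates spurious roots. We therefore keep each scale above the current prediction error. A positive definite matrix $P$ summarizes the information gathered so far, and we set
$$s_i(P)^2=s_0^2+x_i^TP^{-1}x_i,$$
where $s_0\ge0$ is a base scale. This choice also limits the influence of extreme features, because for every $r$,
$$x_ix_i^T/\tau(r,s_i(P))^2\preceq P. \tag{5}$$

### 4.3 Algorithm of GMFR

Given a small constant $\delta$ and a large constant $C_1$, set
$$T=\lceil3\ell\rceil,\qquad q=\delta/T,\qquad K=C_1\ell/q^2,\qquad \lambda=q^2/\Lambda^2 .$$

**Algorithm 1: GMFR**

1. Assign the samples independently to batches. Each of $\mathcal I_1,\dots,\mathcal I_T$ has probability $q$, and $\mathcal I_{T+1}$ has probability $1-\delta$. Set $B_0=0$ and $P_1=\lambda I/K$.
2. For $t=1,\dots,T+1$, with $i$ ranging over $\mathcal I_t$:
   - (a) Set $s_i=s_i(P_t)$ and $r_i=y_i-B_{t-1}^Tx_i$.
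   - (b) Set $\hat H=\lambda I+\sum_ix_ix_i^T\otimes\nabla\psi_{s_i}(r_i)$. If $\hat H$ is singular, return $0$.
   - (c) Start from $L=0$ and repeat $T$ times: let $d_i$ be the projection of $L^Tx_i$ onto the ball $\{|d|\le2qs_i\}$, and update
   $$L\leftarrow\hat H^{-1}\Big(\sum_ix_i\big[\psi_{s_i}(r_i-d_i)+\nabla\psi_{s_i}(r_i)d_i\big]^T-\lambda B_{t-1}\Big).$$
   - (d) Set $B_t=B_{t-1}+L$ and $P_{t+1}=K^{-1}\big(\lambda I+\sum_i\tau(r_i,s_i)^{-2}x_ix_i^T\big)$.
3. Return $\hat B=B_{T+1}$ if $|B_{T+1}|\le N\Lambda$, and $\hat B=0$ otherwise.

The first $T$ rounds use about a $\delta$ fraction of the data to shrink the scales. The last round determines the accuracy. Step 2(c) is a Newton iteration with a fixed Hessian and a clipped remainder. The corruption ratio is never used.

## 5 RECOVERY ANALYSIS

Given a batch and its scales, write $\tau_i=\tau(e_i,s_i)$, $b_i=e_i/\tau_i$ and $\mu_i=\Theta'(|e_i|^2/s_i^2)$. Define
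$$\begin{aligned}
A&=\lambda I+\sum_i\tau_i^{-2}x_ix_i^T,\\
H&=\lambda I+\sum_i\tau_i^{-2}x_ix_i^T\otimes(I-2\mu_ib_ib_i^T),\\
V&=\sum_i\tau_i^{-2}x_ix_i^T\otimes b_ib_i^T .
\end{aligned}\tag{6}$$
None of these changes when the sign of an error is flipped. The first lemma controls a root of (4) in each direction, using only the randomness of the signs.

LEMMA 1. *For $\gamma>0$ there are $C,q_0>0$, depending only on $M,\gamma,\zeta$, with the following property. Fix a batch, its scales and vectors $\tilde e_i$. Let $e_i=\xi_i\tilde e_i$ with independent uniform signs $\xi_i$. Suppose that*
$$q\le q_0,\qquad\lambda|B_*|^2\le q^2,\qquad H\succeq\gamma A,\qquad \|x_i\|_{A^{-1}}^2\le q\tau_i^2\ \text{ on the batch}.$$
*Then there is a matrix $\Delta=\Delta(\xi)$ such that, for every $W$:*

1. *$\mathbb P\big(|\langle W,\Delta\rangle|>C\sqrt\ell\,\|W\|_{A^{-1}}\big)\le N^{-10}$;*
2. *$\big(\mathbb E\langle W,\Delta\rangle^2\big)^{1/2}\le\|W\|_{H^{-1}VH^{-1}}+Cq\|W\|_{A^{-1}}$;*
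3. *$\Psi(B_*+\Delta)=0$ whenever $|\Delta^Tx_i|\le q\tau_i$ throughout the batch.*

Besides (3), we need one condition on the features.

DEFINITION 3. ***Low-Leverage Property.*** *The instance has $c$-low leverage if $h\le c/\ell^4$.*

This condition does not involve the features of corrupted samples. For i.i.d. centered Gaussian clean features with any nonsingular covariance, it holds with high probability once $|S_*|\ge C(p+\ell)\ell^4/c$.

The scales follow a deterministic reference sequence. Let
$$F(P)=\frac1K\Big(\lambda I+q\sum_{i=1}^n\mathbb E\big[\tau(e_i,s_i(P))^{-2}\big]x_ix_i^T\Big),$$
and put $\bar P_1=\lambda I/K$ and $\bar P_{t+1}=F(\bar P_t)$.

LEMMA 2. *Assume Definition 1, the bounds (3), $s_0^2\le2M\sigma^2$ and $\delta\le1\le C_1$. Assume also $c$-low leverage with $c=\delta^4/(1024MC_1)$. Then $\bar P_t$ is nondecreasing in $t$, and $x_i^T\bar P_{T+1}^{-1}x_i\le\delta\sigma^2$ for all $i\in S_*$.*

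THEOREM 1. *Fix $M\ge3$, $D\in(2,M]$ and $\eta>0$. There are constants $\zeta,\delta,C_1,c>0$, depending only on $M,D,\eta$, for which the following holds. Assume Definition 1, the bounds (3), and $c$-low leverage. Consider either setting:*

- *(a) $D=M$, $s_0^2=2(M-2)\sigma^2$ and $\kappa=\kappa_M$;*
- *(b) $s_0=0$ and $\kappa=D(M-2)/(D-2)^2$.*

*Then Algorithm 1 uses $O(np(p+\ell))$ arithmetic operations, and*
$$\mathbb E\langle W,\hat B-B_*\rangle^2\le(\kappa+\eta)\,\|W\|_{G^{-1}}^2\qquad\text{for every }W\in\mathbb R^{p\times M}.$$

The bound covers each coefficient, each prediction and, by summation, each nonnegative quadratic loss. Setting (b) does not use $\sigma$.

## 6 OPTIMALITY

The lower bounds hold on every design with small leverage and a large enough parameter range.

THEOREM 2. *Let $c,\kappa>0$, and suppose that either*

- *(a) $D=M\ge3$ and $\kappa<\kappa_M$, or*
- *(b) $D\le\min(M,2)$.*

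*There are $c',C'>0$, depending only on $M,c,\kappa$, with the following property. Let $\Sigma=\sum_{i=1}^nx_ix_i^T$ satisfy*
$$C'I\preceq\Lambda^2\Sigma/\sigma^2\preceq RI,\qquad \max_ix_i^T\Sigma^{-1}x_i\le c'/\ell^4.$$
*Let $W$ have a nonzero first column and zeros elsewhere. Then for every estimator, even one that knows $\sigma$, some instance on these features satisfies Definition 1, the bounds (3) and $c$-low leverage, and has*
$$\mathbb E\langle W,\hat B-B_*\rangle^2>\kappa\|W\|_{G^{-1}}^2 .$$

Theorems 1 and 2 together give the values in Table 1.

**Table 1: Optimal worst-case ratio to the oracle under symmetric isotropic corruption and low leverage**

| Factors $M$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| Ratio | $\infty$ | $\infty$ | 1.420 | 1.157 | 1.078 | 1.045 | 1.008 |

## 7 CONCLUSION

Under symmetric isotropic corruption, known Gaussian noise and low clean leverage, the worst-case cost of not knowing the uncorrupted set is exactly $\kappa_M$. It is finite from three factors onward, and an efficient algorithm approaches it.

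Our model suits careless responses. It does not cover systematic faking in a preferred direction, which the adversarial model of [1] allows at limited ratios. The constant $c$ and the exponent in the leverage condition are not optimized, and we report no experiments.

## SUPPLEMENT: PROOFS

### A.1 Tools

We use three published results.

**(T1) Concentration on the cube** [17, Chapter 5]. Let $\xi$ be uniform on $\{\pm1\}^k$, and let $\xi^{(j)}$ be $\xi$ with sign $j$ flipped. If $\sum_j(f(\xi^{(j)})-f(\xi))^2\le v$ for all $\xi$, then $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-u^2/v}$. In particular, $\operatorname{Var}f\le2v$.

**(T2) Matrix Bernstein** [18]. Let $Y_i$ be independent $d\times d$ matrices with $0\preceq Y_i\preceq I/k$ and $\sum_i\mathbb EY_i\preceq I$. For $0<u\le1$,
$$\mathbb P\Big(\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|>u\Big)\le2de^{-ku^2/4}.$$

**(T3) Van Trees** [19]. Consider densities that are absolutely continuous in a parameter $\theta\in[-\theta_0,\theta_0]$, with centered score and constant Fisher information $J$. Under the prior $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$, every estimator has Bayes squared error at least $(J+\pi^2/\theta_0^2)^{-1}$.

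We also need three properties of the score. They follow by differentiation, using $\Theta(t)\ge\max(1,t)$ and $0\le\Theta'\le1$, together with the fact that $\Theta''$ is at most $1/(2\zeta)$ and vanishes outside $[1-\zeta,1+\zeta]$. Write $\tau=\tau(r,s)$, $b=r/\tau$ and $\mu=\Theta'(|r|^2/s^2)$. The constant $C$ depends on $\zeta$.

**(P1)** We have $\max(|r|^2,s^2)\le\tau^2\le(1+\zeta)\max(|r|^2,s^2)$. The function $\tau$ is 1-Lipschitz in $r$. Multiplying $s$ by $\theta\ge1$ multiplies $\tau$ by a factor in $[1,\theta]$.

**(P2)** We have $\nabla\psi_s(r)=\tau^{-2}(I-2\mu bb^T)$. On the ball of radius $\tau/2$ around $r$, the map $\nabla\psi_s$ is $C\tau^{-3}$-Lipschitz.

**(P3)** The quantities $\log\tau$, $b$ and $\mu$ are $C$-Lipschitz in $\log s$.

### A.2 Proof of Lemma 1

Constants in this proof depend only on $M,\gamma,\zeta$, and $q_0$ is sufficiently small.

**Step 1: a globally defined fixed point.** Let $U$ map $\Delta$ to the block vector $(\Delta^Tx_i/\tau_i)_i$. Then $U^*U\preceq A$. Define the Taylor remainder
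$$\rho_i(z)=\tau_i\psi_{s_i}(e_i-\tau_iz)-b_i+(I-2\mu_ib_ib_i^T)z .$$
With $\rho$ acting blockwise,
$$\Psi(B_*+\Delta)=U^*\big(b+\rho(U\Delta)\big)-H\Delta-\lambda B_*. \tag{7}$$

Choose a smooth odd map $\Phi$ on $\mathbb R^M$ with $\Phi(z)=z$ for $|z|\le q$. By rescaling a fixed cutoff, we can arrange that $|\Phi|\le2q$, that $\|\nabla\Phi\|\le C$, and that $\nabla\Phi$ is $(C/q)$-Lipschitz. Put $\nu_i=\rho_i\circ\Phi$. By (P2), on all of $\mathbb R^M$,
$$|\nu_i|\le Cq^2,\qquad\|\nabla\nu_i\|\le Cq,\qquad\nabla\nu_i\text{ is }C\text{-Lipschitz}. \tag{8}$$

The map
$$\Delta\mapsto H^{-1}\big[U^*(b+\nu(U\Delta))-\lambda B_*\big]$$
therefore contracts $\|\cdot\|_A$ by a factor $Cq\le1/2$. Let $\Delta$ be its fixed point. Claim 3 follows from (7).

Let $\Delta_0$ be the fixed point when the term $\lambda B_*$ is omitted. Then
$$\|\Delta-\Delta_0\|_A\le2\gamma^{-1}\sqrt\lambda\,|B_*|\le Cq. \tag{9}$$
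Flipping all signs replaces $b$ by $-b$ and $\nu(z)$ by $-\nu(-z)$. By uniqueness, $\Delta_0$ is odd in $\xi$.

**Step 2: flipping one sign.** Let $\Pi=UH^{-1}U^*$, so that $0\preceq\Pi\preceq\gamma^{-1}I$. If $a$ is supported on one block, the leverage hypothesis gives
$$|\Pi a|^2\le\gamma^{-1}\langle a,\Pi a\rangle\le\gamma^{-2}q|a|^2. \tag{10}$$
Put $z=U\Delta_0$ and $w=\nu(z)$. Then $z=\Pi(b+w)$, and $w$ is odd in $\xi$.

Fix $\xi$. Let $z^j,w^j,b^j$ be the changes in $z,w,b$ when sign $j$ is flipped. Let $Q$ be the block diagonal matrix with blocks $\nabla\nu_i(z_i)$. It does not depend on $j$, and $\|Q\|\le Cq$. Write
$$w^j=Qz^j+\omega^j+k^j,\qquad \omega^j=\nu(z+z^j)-\nu(z)-Qz^j,$$
where $\nu$ is taken at the original signs. The term $k^j$ accounts for the change of the function $\nu_j$. By (8),
$$|\omega_i^j|\le C|z_i^j|^2,\qquad|Qz^j+\omega^j|\le Cq|z^j|,\qquad|k^j|\le Cq^2 .$$
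Both $b^j$ and $k^j$ are supported on block $j$, and $|b^j+k^j|\le3$. Since $z^j=\Pi(b^j+w^j)$, inequality (10) yields $|z^j|\le C\sqrt q$.

**Step 3: summing over the flips.** Let $\Omega^2=\max_i\sum_j|z_i^j|^2$, which is finite. For any block vector $v$, Cauchy–Schwarz gives
$$\sum_j\langle v,\omega^j\rangle^2\le C\sum_j|z^j|^2\sum_i|v_i|^2|z_i^j|^2\le Cq\,\Omega^2|v|^2. \tag{11}$$

Solving for $z^j$ gives $z^j=(I-\Pi Q)^{-1}\Pi(b^j+k^j+\omega^j)$. So for any $a$,
$$\langle a,z^j\rangle=\langle v,b^j+k^j+\omega^j\rangle,\qquad v=(I-\Pi Q^T)^{-1}\Pi a,$$
and $|v|\le2|\Pi a|$. Using (11) and the disjoint supports of the vectors $b^j+k^j$, we obtain
$$\Big(\sum_j\langle a,z^j\rangle^2\Big)^{1/2}\le C|\Pi a|\,(1+\sqrt q\,\Omega). \tag{12}$$

Apply (12) to the $M$ coordinate vectors of a block, and use (10). This gives $\Omega\le C\sqrt q(1+\sqrt q\,\Omega)$, and hence $\Omega\le C\sqrt q$.

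Now let $v$ be arbitrary. Combining (11), the bound on $k^j$, and (12) with $a=Q^Tv$ gives
$$\sum_j\langle v,w^j\rangle^2\le Cq^2|v|^2\qquad\text{for every }\xi. \tag{13}$$

**Step 4: conclusion.** Take $v=UH^{-1}W$. This vector does not depend on $\xi$, and $|v|\le\gamma^{-1}\|W\|_{A^{-1}}$. We have
$$\langle W,\Delta_0\rangle=\langle v,b\rangle+\langle v,w\rangle .$$
The first term is a Rademacher sum with variance $\|W\|^2_{H^{-1}VH^{-1}}\le|v|^2$. The second term is odd in $\xi$, so it has mean zero. By (13) and (T1), it is sub-Gaussian at scale $Cq|v|$. Together with (9), this proves claims 1 and 2. ∎

### A.3 Proof of Lemma 2

We have $T\le4\ell$. The clean leverages sum to $p$, so $h\ge p/n$. The hypothesis on $h$ therefore gives
$$16MKh\le\delta q,\qquad n\ge\frac{16MpK}{\delta q}. \tag{14}$$

By (P1), $F$ is monotone in the semidefinite order, and $F(\theta P)\succeq\theta F(P)$ for $0<\theta\le1$. Since $\bar P_2\succeq\lambda I/K=\bar P_1$, the sequence is nondecreasing.

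For $i\in S_*$ and $s^2\le3M\sigma^2$, Jensen's inequality and (P1) give
$$\mathbb E\,\tau(e_i,s)^{-2}\ge\frac1{2(M\sigma^2+s^2)}\ge\frac1{8M\sigma^2}. \tag{15}$$

Let $P^\circ=qG/(16MK)$. By (14), $x_i^T(P^\circ)^{-1}x_i\le\delta\sigma^2$ on $S_*$. We keep only the clean terms in $F$ and apply (15) to get $F(P^\circ)\succeq2P^\circ$. Thus $\bar P_t\succeq\theta P^\circ$ with $\theta\le1$ implies $\bar P_{t+1}\succeq2\theta P^\circ$.

By (3) and (14), $\bar P_1\succeq(q/R)P^\circ\succeq P^\circ/N$. Since $2^T\ge N^2$, we conclude that $\bar P_{T+1}\succeq P^\circ$. ∎

### A.4 Proof of Theorem 1

Put $\gamma=(D-2)/(2D)$. We first choose $\zeta$ as specified in Step 4. Constants denoted $C$ depend only on $M,D,\zeta$. We then choose $\delta\le\zeta$ small, $C_1\ge40$ large, and $c$ as in Lemma 2. In particular, (14) holds.

By symmetry, we may write $e_i=\xi_i\tilde e_i$, where the signs are uniform and independent of everything else.

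**Step 1: an event that does not depend on the signs.** Let $\bar A_t,\bar H_t,\bar V_t$ be the matrices (6) for batch $\mathcal I_t$, with the deterministic scales $s_i(\bar P_t)$. Put $\mathcal A_t=\mathbb E\bar A_t$.

For $t\le T$ we have $\mathcal A_t=K\bar P_{t+1}$, and for the last batch $\mathcal A_{T+1}\succeq K\bar P_{T+2}$. Lemma 2 and the spread condition, which the clean errors also satisfy, give
$$\mathcal A_t\succeq K\bar P_t,\qquad\mathbb E\bar H_t\succeq(1-2/D)\mathcal A_t. \tag{16}$$

Consider the three sums with terms $\tau_i^{-2}x_ix_i^T\otimes J_i$, where $J_i$ is $I$, $b_ib_i^T$ or $\mu_ib_ib_i^T$. By (5) and (16), every term lies between $0$ and $\mathcal A_t/K$. Each sum has expectation at most $\mathcal A_t$. We normalize by $\mathcal A_t$ and apply (T2) with $u=q$.

The total failure probability is at most $6(T+1)pMN^{-C_1/4}\le N^{-9}$. On the complementary event $\mathcal E$, for every $t$:

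- $\bar A_t$ and $\bar V_t$ are within $\pm q\mathcal A_t$ of their means;
- $\bar H_t$ is within $\pm3q\mathcal A_t$ of its mean.

The event $\mathcal E$ is determined by the batches and the vectors $\tilde e_i$. We condition on these and assume $\mathcal E$.

**Step 2: induction over the rounds.** Let $\mathcal X$ consist of $x_1,\dots,x_n$ and the standard basis of $\mathbb R^p$. We maintain two invariants at the start of round $t$:
$$e^{-5q(t-1)}\bar P_t\preceq P_t\preceq e^{5q(t-1)}\bar P_t, \tag{17}$$
$$|(B_{t-1}-B_*)^Tx|\le q\|x\|_{P_t^{-1}}\quad\text{for all }x\in\mathcal X. \tag{18}$$
They hold for $t=1$, because $q\|x\|_{P_1^{-1}}=\sqrt K\Lambda|x|$.

Suppose that they hold at round $t$, and condition also on the signs of the earlier batches. The scales are now fixed, and the signs in $\mathcal I_t$ are still uniform. Let $A,H,V$ be the matrices (6) with the actual scales. Since $qT=\delta$, (17), (P3) and $\mathcal E$ show that
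$$A,\,H,\,V\text{ are within }\pm C\delta\mathcal A_t\text{ of }\mathcal A_t,\ \mathbb E\bar H_t,\ \mathbb E\bar V_t,\text{ respectively}. \tag{19}$$
For small $\delta$, (16) and (17) now give $H\succeq\gamma A$ and $A\succeq KP_t/2$. Hence $\|x_i\|^2_{A^{-1}}\le2s_i^2/K\le q\tau_i^2$, and Lemma 1 applies.

*A nearby root exists.* Apply claim 1 to each factor and each $x\in\mathcal X$. Except with probability $2nMN^{-10}$,
$$|\Delta^Tx|\le C\sqrt\ell\,\|x\|_{A^{-1}}\le\tfrac14q\sqrt K\,\|x\|_{A^{-1}}\le\tfrac12q\|x\|_{P_t^{-1}}\qquad(x\in\mathcal X). \tag{20}$$
The middle inequality holds for large $C_1$, because $q\sqrt K=\sqrt{C_1\ell}$. By claim 3, $\Psi(B_*+\Delta)=0$.

*The inner loop finds it.* Put $L_*=B_*+\Delta-B_{t-1}$. By (18) and (20), $|L_*^Tx|\le2q\|x\|_{P_t^{-1}}$ on $\mathcal X$. The projections in Step 2(c) are therefore inactive at $L_*$, and $L_*$ satisfies the fixed-point equation of that update.

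By (18), $|r_i-e_i|\le q\tau_i$. Property (P2) then gives $\hat H\succeq\gamma A/2$. It also shows that $d\mapsto\psi_{s_i}(r_i-d)+\nabla\psi_{s_i}(r_i)d$ is $Cq\tau_i^{-2}$-Lipschitz on $\{|d|\le2qs_i\}$. So the update contracts $\|\cdot\|_A$ by a factor $Cq\le1/2$.

Since $P_t\succeq\lambda I/K$, (14) gives
$$\|L_*\|_A^2=\lambda|L_*|^2+\sum_i\tau_i^{-2}|L_*^Tx_i|^2\le4q^2(pK+n)\le2n .$$
After $T$ iterations, therefore,
$$\|B_t-B_*-\Delta\|_A\le2^{-T}\sqrt{2n}\le1/N. \tag{21}$$
Together with (20), this yields
$$|(B_t-B_*)^Tx|\le\tfrac12q\sqrt K\,\|x\|_{A^{-1}}\qquad(x\in\mathcal X). \tag{22}$$

*The invariants persist.* Let $t\le T$. We make three comparisons in the semidefinite order.

- $KP_{t+1}$ is within a factor $e^{3q}$ of $A$, because $|\tau(r_i,s_i)-\tau_i|\le q\tau_i$.
- $A$ is within a factor $e^{5q(t-1)}$ of $\bar A_t$, by (17) and (P1).
- $\bar A_t$ is within a factor $e^{2q}$ of $K\bar P_{t+1}$, by $\mathcal E$.

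These give (17) for $t+1$. The first comparison and (22) give (18) for $t+1$.

Call the run *successful* if $\mathcal E$ holds and (20) holds in every round. By (14), a run fails with probability at most $N^{-9}+2(T+1)nMN^{-10}\le N^{-5}$.

**Step 3: reduction to the last round.** On a successful run, (22) gives $|B_{T+1}-B_*|^2\le pK\Lambda^2\le n\Lambda^2$. Hence $\hat B=B_{T+1}$. On every run, (3) gives
$$\langle W,\hat B-B_*\rangle^2\le4N^2\Lambda^2|W|^2\le4N^3\|W\|_{G^{-1}}^2 .$$
Failed runs thus contribute at most $4N^{-2}\|W\|^2_{G^{-1}}\le\delta\|W\|^2_{G^{-1}}$ to the risk.

From now on, $A,H,V$ belong to round $T+1$. Lemma 2, (15) and (19) give $A\succeq G/C$. Condition on any history for which $\mathcal E$ and the invariants hold at the start of this round. By claim 2 of Lemma 1 and (21),
$$\Big(\mathbb E\big[\langle W,\hat B-B_*\rangle^2\mathbf 1_{\rm success}\big]\Big)^{1/2}\le\|W\|_{H^{-1}VH^{-1}}+C\delta\|W\|_{G^{-1}}. \tag{23}$$

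**Step 4: the corrupted samples drop out.** Let $a>0$, and suppose that $\Gamma=2aH-a^2V$ is positive definite. With $Y=(aH)^{-1}$,
$$H^{-1}VH^{-1}=2Y-Y\Gamma Y=\Gamma^{-1}-(\Gamma^{-1}-Y)\Gamma(\Gamma^{-1}-Y)\preceq\Gamma^{-1}. \tag{24}$$

Take $a=2(M-2)(1-\zeta)$ in setting (a), and $a=D-2$ in setting (b). In both settings, $a_0=a(2D-4-a)/D$ is positive. Using the reference scales $s_i(\bar P_{T+1})$, define
$$g_i=\tau_i^{-2}\Big(2a-\frac{(4a\mu_i+a^2)|b_i|^2}{D}\Big)\ \ge\ a_0\tau_i^{-2}.$$
The spread condition gives
$$\mathbb E\big[2a\bar H_{T+1}-a^2\bar V_{T+1}\big]\succeq\bar\Gamma:=2a\lambda I+(1-\delta)\sum_{i=1}^n\mathbb E[g_i]\,x_ix_i^T\succeq a_0\mathcal A_{T+1}.$$
By (19), $\Gamma\succeq(1-C\delta)\bar\Gamma$. Every $g_i$ is nonnegative, so we may discard all the corrupted terms:
$$\Gamma\succeq(1-C\delta)\Big(\min_{i\in S_*}\sigma^2\mathbb Eg_i\Big)G. \tag{25}$$

For $i\in S_*$, Lemma 2 places the squared reference scale in $[s_0^2,\,s_0^2+\delta\sigma^2]$. Put $Z=|e_i|^2/\sigma^2\sim\chi_M^2$, and let $\zeta\to0$ with $\delta\le\zeta$.

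In setting (a), $\sigma^2g_i$ is bounded by a constant depending only on $M$. For $Z\ne2M-4$, it converges to $(2-Z/M)\mathbf 1\{Z\le2M-4\}$, uniformly over the allowed scales. Hence $\sigma^2\mathbb Eg_i\to1/\kappa_M$, uniformly in $i$.

In setting (b),
$$\sigma^2\mathbb Eg_i\ge\frac{a_0}{1+\zeta}\,\mathbb E\frac1{\max(Z,\zeta)}\longrightarrow\frac{(D-2)^2}{D(M-2)} .$$

We can therefore choose $\zeta$ so that the minimum in (25) is at least $1/(\kappa+\eta/2)$ for all $\delta\le\zeta$. For small enough $\delta$, (23)–(25) and the bound on failed runs prove the risk bound.

**Step 5: cost.** Round $t$ takes $O(|\mathcal I_t|p^2+p^3+T|\mathcal I_t|p+Tp^2)$ operations, counting a square root as one operation. The batches are disjoint, and $n\ge pT$ by (14). The total is $O(np(p+\ell))$. ∎

### A.5 Proof of Theorem 2

Rescale the data so that $\sigma=1$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^M$.

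**Step 1: reduction to Fisher information.** Let $f\ge\varphi$ be integrable and different from $\varphi$, with $\sqrt f$ locally Lipschitz. Suppose that the law with density proportional to $f-\varphi$ is symmetric and has spread $D$. Suppose also that
$$J(f):=\int\frac{(\partial_1f)^2}f<\frac1\kappa .$$
We show that the theorem follows from the existence of such an $f$.

Put $\alpha=1/\int f$, and choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2>\kappa J(f)$. Place each sample in $S_*$ independently with probability $\alpha$. Draw the other errors from the law proportional to $f-\varphi$. Marginally, the errors are i.i.d. with density $\alpha f$.

Let $x$ be the first column of $W$. Let $B_*$ have first column $\theta\,\Sigma^{-1}x/\|x\|_{\Sigma^{-1}}$ and zeros elsewhere, where $|\theta|\le\sqrt{C'}$. Then $|B_*|\le\Lambda$ and $\langle W,B_*\rangle=\theta\|x\|_{\Sigma^{-1}}$. The Fisher information about $\theta$ is $\alpha J(f)$.

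Any $\hat B$ yields the estimator $\langle W,\hat B\rangle/\|x\|_{\Sigma^{-1}}$ of $\theta$. We clip it to $[-\sqrt{C'},\sqrt{C'}]$, which cannot increase its error. By (T3), its Bayes risk is at least $(\alpha J(f)+\pi^2/C')^{-1}$.

Call $S_*$ *good* if $G\succeq(1-\epsilon)\alpha\Sigma$. By (T2), it fails to be good with probability at most $2p\exp(-\epsilon^2\alpha^2\ell^4/(4c'))$. Since $p\le e^\ell$, this tends to zero uniformly as $c'\to0$. The clipped loss never exceeds $4C'$.

Choose $C'$ large and then $c'$ small. Some $\theta$ and some good $S_*$ must then satisfy
$$\mathbb E\langle W,\hat B-B_*\rangle^2\ge\frac{1-\epsilon}{\alpha J(f)}\|x\|_{\Sigma^{-1}}^2\ge\frac{(1-\epsilon)^2}{J(f)}\|W\|^2_{G^{-1}}>\kappa\|W\|^2_{G^{-1}} .$$
This instance satisfies (3), because $G\preceq\Sigma$. It has $h\le c'/((1-\epsilon)\alpha\ell^4)$, which is at most $c/\ell^4$ for small $c'$.

**Step 2: case (a).** Let $r_0^2=2(M-2)$, and let $\varphi_0$ be the value of $\varphi$ at radius $r_0$. Define
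$$g(r)=\begin{cases}\sqrt{\varphi(r)},&|r|\le r_0,\\ \sqrt{\varphi_0}\,(r_0/|r|)^{M-2},&|r|>r_0.\end{cases}$$
Outside the ball, $(M-2)/|r|<|r|/2$. Comparing logarithmic derivatives shows that $g>\sqrt\varphi$ there.

The ball contributes $\mathbb E[Z\mathbf 1\{Z\le r_0^2\}]$ to $4\int|\nabla g|^2$. By direct integration and the divergence theorem, its complement contributes
$$2r_0^M\varphi_0\,|\mathbb S^{M-1}|=2\int_{|r|\le r_0}\operatorname{div}(r\varphi)=2\,\mathbb E\big[(M-Z)\mathbf 1\{Z\le r_0^2\}\big].$$
Hence $\frac4M\int|\nabla g|^2=1/\kappa_M$.

For small $u>0$, put $f_u=\max(\sqrt\varphi,\,g-u)^2$. This function is radial, so the corrupted law is symmetric and isotropic. It is integrable because it equals $\varphi$ outside a compact set.

As $u\to0$, $\nabla\sqrt{f_u}\to\nabla g$ almost everywhere, and $|\nabla\sqrt{f_u}|^2\le|\nabla g|^2+|\nabla\sqrt\varphi|^2$. Dominated convergence gives
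$$J(f_u)=\frac4M\int|\nabla\sqrt{f_u}|^2\longrightarrow\frac1{\kappa_M}<\frac1\kappa .$$

**Step 3: case (b).** Let $k=\min(M,2)$, and let $\varphi_k$ be the standard Gaussian density on $\mathbb R^k$. For large $L$, define on $\mathbb R^k$
$$w_L(r)=\min\Big\{1,\Big(2-\frac{\log|r|}{\log L}\Big)_+\Big\},\qquad g_L=\sqrt{\log L}\;\big(\varphi_k*w_L^2\big).$$
Take $f=(\varphi_k+g_L)\otimes\varphi_{M-k}$. Then
$$J(f)\le2\int\frac{|\nabla\varphi_k|^2}{\varphi_k+g_L}+2\int\frac{|\nabla g_L|^2}{g_L}.$$

As $L\to\infty$, $g_L\to\infty$ pointwise, so the first integral tends to zero by dominated convergence. By Cauchy–Schwarz, the second integral is at most $4\sqrt{\log L}\int|\nabla w_L|^2$. This is $O(1/\sqrt{\log L})$ because $k\le2$. Hence $J(f)\to0$.

It remains to check the corrupted law, whose density is proportional to $g_L\otimes\varphi_{M-k}$. It is symmetric, and for $M\le2$ it is isotropic.

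Let $M\ge3$. The ratio $g_L/\varphi_2$ is a positive mixture of exponentials of linear functions. It is convex and radial, and so it increases with the radius. Given $|e|$, the corrupted law is thus the uniform law on a sphere, reweighted by an increasing function of the squared length of the first two coordinates.

This reweighting cannot increase the expected squared length of the last $M-2$ coordinates. By rotational symmetry, their conditional second moment matrix is at most $|e|^2I/M$. That of the first two coordinates is a multiple of the identity, and so is at most $|e|^2I/2$. The cross terms vanish by reflection. The law therefore has spread $2$, and hence spread $D$ for every $D\le2$. ∎
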